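# On the sample complexity of learning smooth cuts with a Gaussian kernel of fixed width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Narayanan and Niyogi showed that smooth cuts on a $d$-dimensional submanifold of $\mathbb R^m$ can be learned from a number of samples independent of $m$. They suggested support vector machines with a Gaussian kernel of fixed width as a route to an algorithm. We show that this route loses the independence of $m$, for every non-increasing margin loss and every regularization parameter, even with uniform data and noiseless labels. Let $2\le d<m$. Every compact manifold having a nontrivial cut of condition number below $1/\tau$ has an arbitrarily small $C^\infty$ perturbation on which the error after $n$ samples, in the worst case over cuts of condition number at most $1/\tau$, is at least $n^{-2/(m+2)}$ up to logarithmic factors. If $m$ may grow with $n$, the worst-case error on nearly round spheres is at least of order $(\ln\ln n/\ln n)^2$. A suitably regularized machine attains the first rate up to logarithms and the second up to constants.

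## 1 Introduction

The manifold assumption is attractive because it promises guarantees governed by the intrinsic dimension of the data. For classification, such a guarantee was obtained by Narayanan and Niyogi [17] for the following class. Throughout, $\mathcal M$ is a compact $C^\infty$ submanifold of $\mathbb R^m$ without boundary, of dimension $d$, where $2\le d<m$.

**Definition 1 (Smooth cuts)** *The reach of a submanifold is the supremum of those $r$ for which every point within distance $r$ has a unique nearest point on it. Its reciprocal is the condition number. A cut is a closed domain $S\subseteq\mathcal M$ with $C^\infty$ boundary, and is nontrivial if $\partial S\neq\emptyset$. It assigns the label $y(x)=1$ on $S$ and $y(x)=-1$ elsewhere. The class $\mathcal C_\tau$ consists of the cuts whose boundary has reach at least $\tau$ in $\mathbb R^m$.*

For densities bounded by $\rho_{max}$, the bound of [17] on the sample complexity of $\mathcal C_\tau$ is of order $\epsilon^{-(d+2)}\ln(1/\epsilon)$, whatever $m$ is. It comes with no algorithm. Section 2.1 of [17] proposes to look for one among linear classifiers in the Hilbert space of a Gaussian kernel of fixed width.

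**Definition 2 (Kernel machine)** *Let $H_\sigma$ be the reproducing kernel Hilbert space of $K_\sigma(x,x')=e^{-|x-x'|^2/2\sigma^2}$. A kernel machine of width $\sigma$ for a sample $(x_i,y_i)_{i\le n}$ is any function $F=f+b$ that attains a finite minimum of*
$$\lambda\|f\|^2+\frac1n\sum_{i=1}^n\varphi\big(y_iF(x_i)\big)$$
*for some $\lambda>0$ and some non-increasing $\varphi:\mathbb R\to[0,\infty]$. The minimum is over $f\in H_\sigma$, with $b\in\mathbb R$ either free or fixed at $0$.*

This includes the soft margin support vector machine (SVM), for which $\varphi(t)=(1-t)_+$. It also includes the hard margin SVM and kernel logistic regression.

**Question:** How many samples does the best kernel machine of a fixed width need to learn $\mathcal C_\tau$? Is the exponent independent of $m$?

Our contributions are as follows.

1. If a manifold has a nontrivial cut of reach greater than $\tau$, then after an arbitrarily small $C^\infty$ perturbation the answer is $\epsilon^{-(m+2)/2}$, up to logarithmic factors. This exceeds the bound of [17] once $m>2d+2$.

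2. For $\tau<1$, over nearly round unit spheres in all ambient dimensions, the answer is $\exp\big(\Theta(\epsilon^{-1/2}\ln(1/\epsilon))\big)$. This holds already for surfaces.

3. On a fixed real-analytic manifold, $\epsilon^{-(d+2)/2}$ samples suffice up to logarithmic factors, so the first example cannot be made analytic. On the round unit sphere with $\tau<1$, this exponent is exact.

Gaussian SVMs whose width shrinks with $n$ are known to adapt to the intrinsic dimension [12, 14, 24]. For a fixed width, low-rank approximations of the kernel also depend only on the intrinsic dimension, on varieties and on manifolds with suitable bounds on high derivatives [1, 2]. In the negative direction, functions of polynomially bounded norm in $H_\sigma$ have only logarithmic resolution [5, 19]. That fact does not settle the question, since $\lambda$ may be exponentially small. Indeed, such a choice gives minimax rates for regression on Euclidean domains [16].

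Our lower bounds hold for all $\lambda$ and $\varphi$ simultaneously, so they survive any method of tuning. We know of no earlier lower bound of this kind in which the ambient dimension appears.

## 2 Preliminaries

The points $x_i$ are drawn independently from a probability measure $\mathcal P$ on $\mathcal M$, and $y_i=y(x_i)$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We always take $n$ sufficiently large.

**Definition 3** *The risk of a real function $F$ is $R(F):=\mathcal P\{x: y(x)F(x)\le0\}$.*

**Theorem 4 (Vapnik [23]; Bartlett and Mendelson [4])** *Each of the following holds with probability at least $1-n^{-2}$, with a universal constant $C$. Here $\mathcal P_n$ is the empirical measure.*

*(i) Every set $A$ in a given class of VC dimension $N\ge1$ satisfies $\mathcal P(A)\le2\mathcal P_n(A)+CN\ln n/n$.*

*(ii) For given $\Lambda$, every $f\in H_\sigma$ with $\|f\|\le\Lambda$ satisfies $R(f)\le\frac1n\sum_i(1-y_if(x_i))_++C(\Lambda+\sqrt{\ln n})/\sqrt n$.*

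We use three further groups of standard facts.

*The Gaussian space.* The functions $x^\alpha K_\sigma(x,0)/(\sigma^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $H_\sigma$ [21]. By Cauchy–Schwarz, every $f\in H_\sigma$ is entire and
$$|f(z)|\le\|f\|\,e^{|\operatorname{Im}z|^2/\sigma^2}.\tag{1}$$
Let $|p|_1$ be the sum of the absolute values of the coefficients of a polynomial $p$. This norm is submultiplicative, and for $\deg p\le k$,
$$\|p\,K_\sigma(\cdot,0)\|\le|p|_1\big(\max(\sigma,1)\sqrt k\big)^k.\tag{2}$$

*Polynomials.* Fix a real ball $B$ about the origin, of radius at least $1$. For $\deg p\le k$, $k\geq 1$, and measurable $E\subseteq B$, the inequalities of Bernstein and Remez [6, 22] give
$$|p|_1\le C^k\max_B|p|,\qquad \max_B|p|\le(C/\operatorname{vol}E)^k\sup_E|p|.\tag{3}$$
Jackson's theorem [22] says that a function with bounded derivatives up to order $\ell$ is within $Ck^{-\ell}$ on $B$ of a polynomial of degree at most $k$. For $\ell=2$, a bound on the $C^{1,1}$ norm suffices.

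*Reach* [9, 18]. A compact submanifold has reach at least $\kappa$ if and only if all its points $x,x'$ satisfy
$$\operatorname{dist}(x'-x,T_x)\le|x'-x|^2/2\kappa,\tag{4}$$
where $T_x$ is the tangent space. In that case:

- Its second fundamental form is at most $1/\kappa$.
- Points at distance $t\le\kappa/2$ are joined by a geodesic of length at most $2t$.
- A ball of radius $t\le\kappa/4$ centered on it meets it in volume comparable to $t^{\dim}$.

If a diffeomorphism $\Theta$ of $\mathbb R^m$ has $\|D\Theta-I\|,\|D^2\Theta\|\le\epsilon<1$, then the image has reach at least
$$(1-\epsilon)^2\big/\big((1+\epsilon)/\kappa+\epsilon\big).\tag{5}$$

### 2.1 Remarks

Gaussian Gram matrices of distinct points are nonsingular. The annealed entropy of all linear classifiers in $H_\sigma$ is therefore $n\ln2$, and any guarantee must use the norm. Our upper bounds do so.

As usual in worst-case bounds, the hard cut depends on $n$. The lower bounds do not cover non-monotone losses such as the squared loss. The upper bounds concern a tuned soft margin machine, not the hard margin machine.

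Several ideas are borrowed.

- Multiplying by the square of a polynomial that vanishes on the errors is due to Aspnes, Beigel, Furst and Rudich [3].
- Bounding zeros through complex growth is in the spirit of Donnelly and Fefferman [8].
- The use of extra orthogonal coordinates as slack variables appears in [11].
- The projection in Lemma 15 follows the dimension reduction of [10].

Our manifold is also related to the non-pluripolar smooth curve of Diederich and Fornæss [7].

## 3 Learning Smooth Class Boundaries with a Gaussian Kernel

In Theorems 5–7, $\mathcal P$ is the uniform measure. The main result is the first of these.

**Theorem 5** *Let $\mathcal M_0\subset\mathbb R^m$ have a nontrivial cut whose boundary has reach greater than $\tau$. There is a diffeomorphism of $\mathbb R^m$, as close to the identity in $C^\infty$ as we wish, that carries $\mathcal M_0$ to a manifold $\mathcal M$ with the following property. For every sufficiently large $n$ there is a cut in $\mathcal C_\tau$ such that, with probability at least $1-1/n$, every kernel machine $F$ of every width $\sigma\in[n^{-1/(2m+4)},n]$ satisfies*
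$$R(F)\ge n^{-2/(m+2)}(\ln n)^{-7m-16}.$$

The hypothesis holds for any $\mathcal M_0$ when $\tau$ is small, and for the unit sphere $\mathbb S^d$ whenever $\tau<1$.

**Theorem 6** *Fix $d\ge2$, $\sigma>0$ and $\tau,\kappa\in(0,1)$. For every sufficiently large $n$ there are $m\le Cn^{2d}$, a manifold $\mathcal M\subset\mathbb R^m$ and a cut in $\mathcal C_\tau$ such that, with probability at least $1-1/n$, every kernel machine of width $\sigma$ satisfies*
$$R(F)\ge c\,(\ln\ln n/\ln n)^2.$$
*The manifold is diffeomorphic to $\mathbb S^d$. It has reach at least $\kappa$, diameter at most $3$ and volume at most $2\operatorname{vol}\mathbb S^d$.*

**Theorem 7** *Let $\mathcal M=\mathbb S^d\subset\mathbb R^{d+1}$, and fix $\sigma>0$ and $\tau\in(0,1)$. For every sufficiently large $n$ there is a cut in $\mathcal C_\tau$ such that, with probability at least $1-1/n$, every kernel machine of width $\sigma$ satisfies $R(F)\ge c\,n^{-2/(d+2)}$.*

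For comparison, the minimax rate for $C^2$ boundary fragments in a $d$-dimensional cube is $n^{-2/(d+1)}$ [13]. The next theorem matches all three lower bounds.

**Theorem 8** *Fix $\sigma$ and $\tau$. Let $\mathcal P$ have density at most $\rho_{max}$ relative to the uniform measure, and let the cut belong to $\mathcal C_\tau$. In each case below there is a choice of $\lambda$, independent of $\mathcal P$ and the cut, for which the soft margin SVM $f$ with $b=0$ satisfies the stated bound with probability at least $1-1/n$, for large $n$.*

*(a) $R(f)\le Cn^{-2/(m+2)}\ln^2n$.*

*(b) $R(f)\le Cn^{-2/(d+2)}\ln^2n$, if $\mathcal M$ is real-analytic.*

*(c) $R(f)\le C(\ln\ln n/\ln n)^2$.*

*The constants depend on $\sigma,\tau,\rho_{max}$ and $\mathcal M$. In (c) they depend on $\mathcal M$ only through $d$ and bounds on its reach, volume and diameter.*

### 3.1 Overview of the Proof of Theorem 5

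The proof has four steps.

1. Show that the complex growth of a kernel machine is controlled by the norm of any function that separates the sample.
2. Bend a patch of the manifold into thin parallel plates, at tiny heights that fill a grid in the normal directions. To polynomials of moderate degree, the patch then looks $m$-dimensional.
3. Make the cut oscillate with amplitude below $k^{-2}$, where $k^{m+2}\approx n$. This changes fewer than $nk^{-2}\approx k^m$ labels, so polynomials of degree roughly $k$ still separate the sample.
4. Conclude that the machine has at most about $k$ zeros along most lines in the plates. It therefore cannot follow a slightly faster oscillation.

### 3.2 Four lemmas

**Lemma 9 (Comparison)** *Suppose $g\in H_\sigma$ satisfies $y_ig(x_i)\ge1$ for all $i$. Then every kernel machine $F$ of width $\sigma$ satisfies*
$$|F(z)|\le3\|g\|\,e^{|\operatorname{Im}z|^2/\sigma^2}\max_i|F(x_i)|\qquad(z\in\mathbb C^m).$$

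**Proof:** Let $s=\max_i|F(x_i)|$. The function $sg$, with offset $0$, has margins at least as large as those of $F$, so its loss is no larger. Minimality gives $\|f\|\le s\|g\|$. By (1), $\|g\|\ge1$ and $|b|\le s+\|f\|\le2s\|g\|$. Now apply (1) to $f$. ■

**Lemma 10 (Repair)** *Let $V$ be a finite-dimensional space of polynomials, $W\subseteq U\subseteq\mathcal M$ and $\eta>0$. Suppose that $\mathcal P(W)\le\min\big(\frac12,\frac{\dim V}{6n}\big)$ and that*
$$\mathcal P\{x\in U:|p(x)|<\eta|p|_1\}\le n^{-3}\quad\text{for all }p\in V.$$
*With probability at least $1-2n^{-2}-2^{-\dim V}$, some $p\in V$ with $|p|_1=1$ vanishes at all samples in $W$ and has $|p|\ge\eta$ at all samples in $U\setminus W$.*

**Proof:** The probability that $W$ contains at least $\dim V$ samples is at most $(e/6)^{\dim V}$. Otherwise, condition on the indices and positions of the samples in $W$, and use them alone to choose a normalized $p\in V$ vanishing there. The remaining samples are drawn from $\mathcal P$ conditioned on the complement of $W$. Each violates the conclusion with probability at most $2n^{-3}$. ■

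**Lemma 11 (Jensen–Cartan)** *Let $Q$ be entire, with $|Q(0)|\ge1$ and $|Q|\le e^L$ on $|\zeta|\le T$, where $T\ge6$. Put $Z=L/\ln(T/2)\le L$. Then $Q$ has at most $Z$ zeros in $|\zeta|\le2$. For $0<\epsilon<1$, the bound*
$$|Q(t)|\ge e^{-2L}(\epsilon/33)^Z$$
*holds on $[-1,1]$ outside at most $Z$ intervals of total length at most $\epsilon$.*

**Proof:** The first claim follows from Jensen's formula. Let $a_1,\dots,a_{Z'}$ be the zeros in $|\zeta|<2$, and write
$$Q=Q_0\prod_i\frac{2(\zeta-a_i)}{4-\bar a_i\zeta}.$$
In this disc $Q_0$ has no zeros, $|Q_0|\le e^L$ and $|Q_0(0)|\ge1$. Harnack's inequality for $L-\ln|Q_0|$ gives $|Q_0|\ge e^{-2L}$ on $|\zeta|\le1$. There the $i$th factor has modulus at least $|\zeta-a_i|/3$. By Cartan's lemma [15], $\prod_i|\zeta-a_i|\ge(\epsilon/4e)^{Z'}$ outside at most $Z'$ discs whose radii sum to at most $\epsilon/2$. ■

**Lemma 12 (Oscillation)** *Let $|s|\le1/2$. Suppose a continuous function $G$ has at most $J/2$ zeros in an open interval made of $J$ periods of $\sin\omega t$. Then $G(t)(s-\sin\omega t)<0$ on at least one sixth of the interval.*

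**Proof:** In at least half of the periods, $G$ has constant sign. Each sign of $s-\sin\omega t$ occupies at least a third of every period. ■

### 3.3 Constructing the manifold

Put $l=m-d$ and $I=[-\frac12,\frac12]$. Fix a smooth $\chi:\mathbb R^m\to[0,1]$ that is supported in $(-1,1)^m$ and equals $1$ on $I^m$.

*A polynomial chart.* Around a boundary point of the given cut, choose a smooth embedding $\Phi_0:[-2,2]^m\to\mathbb R^m$ in whose coordinates $\mathcal M_0$ is $\mathbb R^d\times\{0\}$ and the cut is given by $u_d\ge0$. Approximate $\Phi_0$, with as many derivatives as we wish, by a polynomial map $\Phi$. The map
$$\Phi_0(u)\mapsto\Phi_0(u)+\chi(u/2)\big(\Phi(u)-\Phi_0(u)\big),$$
extended by the identity, is a diffeomorphism close to the identity. After applying it, we may assume that $\Phi_0=\Phi$ on $[-1,1]^m$.

*The plates.* For $j\ge3$ let
$$o_j=(1/j,0,\dots,0),\qquad r_j=j^{-3},\qquad N_j=2^{5j},\qquad\delta_j=2^{-j^2}.$$
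The cubes $o_j+r_j[-1,1]^m$ are disjoint. For $s\in[-\frac12,\frac12)$, let $a(s)=(a_1,\dots,a_l)$ be the first $l$ digits of $s+\frac12$ in base $N_j$. Extend $a/N_j$ by zero and mollify it with radius $N_j^{-l-1}/2$. The result $w_j:\mathbb R\to[0,1]^l$ equals $a/N_j$ on $I$ outside a set of length at most $1/N_j$. Its $i$th derivative is $O(N_j^{(l+1)i})$.

In the $j$th cube, for each $j\ge j_0$, apply the map
$$o_j+r_j\xi\ \mapsto\ o_j+r_j\big(\xi+\delta_j\chi(\xi)\,(0,w_j(\xi_d))\big).$$
Since $\delta_j$ decays faster than every power of $r_j/N_j$, the displacements are summable in every $C^\ell$ norm. Transporting by $\Phi$ and extending by the identity, we obtain a $C^\infty$ map $\Theta$ of $\mathbb R^m$ that tends to the identity as $j_0\to\infty$.

Fix a large $j_0$, so that $\Theta$ is a diffeomorphism. Let $\mathcal M=\Theta(\mathcal M_0)$, and let $S_*$ be the image of the given cut. By (5), we may assume that $\partial S_*$ still has reach greater than $\tau$. Fix a real ball $B$ about the origin, of radius $r_0$, containing the unit neighborhood of $\mathcal M$.

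**Notation 1** *Given $n$, let $j=\lceil\log_2n\rceil$ and drop the subscript $j$. Define*
$$\Gamma(\xi):=\Phi\big(o+r(\xi,\delta w(\xi_d))\big)\quad(\xi\in I^d),\qquad U:=\Gamma(I^d)\subset\mathcal M.$$

The map $\Gamma$ is a rescaled restriction of the fixed chart $\Theta\circ\Phi$. Consequently:

- $\Gamma$ is $Cr$-Lipschitz.
- The pull-back of $\mathcal P$ has density between $cr^d$ and $Cr^d$.
- $\mathcal M\setminus U$ is at distance at least $\varrho:=cr$ from $\Gamma(0)$.

Since $d\ge2$, the map $\Gamma$ is also a polynomial in $\xi_1$.

**Lemma 13 (Small values)** *Let $G$ be entire on $\mathbb C^m$, with $\max_B|G|=1$ and $|G|\le e^L$ on the complex ball $|z|\le13r_0$, where $1\le L\le\sqrt n$. Then*
$$|G(\Gamma(\xi))|\ge\exp\big(-CL(\ln n)^{m+2}\big)$$
*for all $\xi\in I^d$ outside a set of Lebesgue measure $Cn^{-4}$.*

**Proof:** Define an affine map $A$ of $\mathbb C^m$ by
$$(Az)_i=z_i-\tfrac12\ \ (i<d),\qquad(Az)_{d+i}=\delta z_{d+i}\ \ (1\le i\le l),$$
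$$(Az)_d=-\tfrac12+N^{-l}z_d+\sum_{i=1}^lN^{1-i}z_{d+i},$$
and put $\Xi(z)=\Phi(o+rAz)$. For large $n$, $\Xi$ maps the polydisc $|z_i|\le7$ into the complex unit ball about $\Phi(0)$. Thus $|G\circ\Xi|\le e^L$ on this polydisc.

Let $\xi$ be uniform on $I^d$. Set $z_i=\xi_i+\frac12$ for $i<d$ and $z_{d+i}=a_i(\xi_d)/N$, and let $z_d$ be the fractional part of $N^l(\xi_d+\frac12)$. These coordinates are independent. The first $d$ are uniform on $[0,1]$, and the others are uniform on $\{0,\frac1N,\dots,\frac{N-1}N\}$. Except with probability $1/N$, we have $\Gamma(\xi)=\Xi(z)$.

We first find one point where $G\circ\Xi$ is not too small. The inverse of the linear part of $A$ has norm at most $CN^l/\delta$. Hence $\Xi([0,1]^m)$ contains a real ball of radius $e^{-C\ln^2n}$, with some center $x'\in B$. Choose $x_*\in B$ with $|G(x_*)|=1$. Apply Lemma 11 to $G(x_*+\zeta(x'-x_*))$, with $T=6$ and with $\epsilon$ equal to that radius divided by $4r_0$. The parameters in $[0,1]$ that land in the small ball have length greater than $\epsilon$. So there is $z^0\in[0,1]^m$ with
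$$|G(\Xi(z^0))|\ge e^{-L_0},\qquad L_0=CL\ln^2n.$$

Now replace the coordinates of $z^0$ by those of $z$, one at a time. Suppose that after $i$ replacements the modulus is at least $e^{-L_i}$. Apply Lemma 11 to $e^{L_i}G\circ\Xi$ as a function of the increment in the next coordinate, with $T=6$ and $\epsilon=n^{-4}$. The modulus remains at least $e^{-L_{i+1}}$, where $L_{i+1}=CL_i\ln n$, unless the new coordinate falls in one of at most $L+L_i$ intervals of total length $n^{-4}$.

For either type of coordinate, this has conditional probability at most $n^{-4}+(L+L_i)/N\le2n^{-4}$, because $N\ge n^5$. The lemma follows after $m$ steps. ■

### 3.4 Proof of Theorem 5

*The cut.* Put
$$k=\lceil n^{1/(m+2)}\rceil,\qquad\omega=k(\ln n)^{2m+6},\qquad\beta=r^2\omega^{-2}.$$
Fix a constant $\gamma\in(0,\frac12)$ such that $\Gamma([-\gamma,\gamma]^d)$ lies within $\varrho/2$ of $\Gamma(0)$. In the chart $\Theta\circ\Phi$, consider the shear
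$$o+r\xi\ \mapsto\ o+r\big(\xi+\beta\chi(\xi/\gamma)\sin(\omega\xi_1)\,e_d\big).$$
It preserves $\mathcal M$, and its $C^2$ distance from the identity is $O(\beta\omega^2/r)=O(r)$. By (5), it carries $S_*$ to a cut $S\in\mathcal C_\tau$ when $n$ is large. We label the data by $S$.

If $|\xi_i|\le\gamma/2$ for all $i<d$, the label of $\Gamma(\xi)$ is the sign of $\xi_d-\beta\sin\omega\xi_1$. The set $W$ on which $S$ and $S_*$ disagree lies in $\Gamma([-\gamma,\gamma]^{d-1}\times[-\beta,\beta])$. In particular, $\mathcal P(W)=o(k^{-2})$.

*A separator.* Choose a compactly supported $C^\infty$ function $\psi$ on $\mathbb R^m$ such that $S_*=\mathcal M\cap\{\psi\ge0\}$ and $0$ is a regular value of $\psi|_{\mathcal M}$. With probability $1-O(n^{-2})$, all samples have $|\psi(x_i)|\ge2n^{-3}$. Jackson's theorem with $\ell=3m+7$ gives a polynomial $h$ of degree at most $k$ with $|h-\psi|\le n^{-3}$ on $B$. Thus $|h(x_i)|\ge n^{-3}$, and $h$ has the wrong sign exactly at the samples in $W$.

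Let $V$ consist of all polynomials of degree at most $k$ in $m$ variables, so that
$$\dim V\ge k^m/m!\ge nk^{-2}/m!.$$
By (3), Lemma 13 applies to their normalizations with $L=Ck$. The hypotheses of Lemma 10 therefore hold with
$$\eta=\exp\big(-Ck(\ln n)^{m+2}\big).$$
Let $p$ be the polynomial that lemma provides. Put $D=\lceil\log_2(2/\eta)\rceil$ and
$$v(x)=\big(|x-\Gamma(0)|^2/\varrho^2\big)^D,\qquad q=h\cdot(2p^2-\eta^2+2v).$$
We have $v\le\eta^2/4$ on $W$ and $v\ge1$ on $\mathcal M\setminus U$. The second factor of $q$ is therefore at most $-\eta^2/2$ at samples in $W$, and at least $\eta^2$ at all other samples. Hence
$$y_iq(x_i)\ge n^{-3}\eta^2/2\quad\text{for all }i,\qquad\deg q\le CD,\qquad|q|_1\le n^{CD}.$$

This happens with probability at least $1-1/n$, on an event that does not involve $\sigma$, $\lambda$ or $\varphi$. For $\sigma$ in the stated range, $\sigma^{-2}\le k$. By (2), the function
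$$g=2n^3\eta^{-2}e^{r_0^2/2\sigma^2}\,q\,K_\sigma(\cdot,0)$$
has all margins at least $1$, and $\ln\|g\|\le Ck(\ln n)^{m+3}$.

*The risk.* Let $F$ be a kernel machine. If $F$ vanishes on $B$, its risk is $1$. Otherwise normalize it so that $\max_B|F|=1$. By Lemma 9, it satisfies the hypotheses of Lemma 13 with $L=Ck(\ln n)^{m+3}$. Thus
$$|F(\Gamma(\xi))|\ge\exp\big(-Ck(\ln n)^{2m+5}\big)\tag{6}$$
outside a set of measure $Cn^{-4}$.

Consider the segments $I\times\{\xi'\}$, where
$$\xi'=(\xi_2,\dots,\xi_d)\in[-\gamma/2,\gamma/2]^{d-2}\times[-\beta/2,\beta/2].$$
These parameters have measure $c\beta\ge1/n$. So at least half of the segments contain a point satisfying (6).

On such a segment, $t\mapsto F(\Gamma(t,\xi'))$ extends to an entire function bounded by $e^L$ on $|t|\le7$. By Lemma 11, centered at the point satisfying (6), it has at most $Ck(\ln n)^{2m+5}=o(\omega)$ zeros in $I$.

The interval $|t|\le\gamma/2$ contains at least $c\omega$ full periods of $\sin\omega t$. Lemma 12 now shows that $F$ errs on a constant fraction of the segment. Therefore
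$$R(F)\ge cr^d\beta\ge ck^{-2}(\ln n)^{-(3d+6)-(4m+12)}.$$
Since $d\le m-1$, the theorem follows. ■

### 3.5 Oscillating hemispheres and the proof of Theorem 7

Write points of $\mathbb S^d$ as $(u\cos s,\sin s)$, with $u\in\mathbb S^{d-1}$ and $|s|\le\pi/2$. Let $\theta=\arg(u_1+iu_2)$. Fix a smooth $\chi_1:\mathbb R\to[0,1]$ that vanishes below $1/4$ and equals $1$ above $1/2$. For a positive integer $\omega$, let
$$S_\omega:=\big\{s\ge\beta\,\chi_1(|u_1+iu_2|)\sin\omega\theta\big\},\qquad\beta=\beta_0\omega^{-2}.$$

The boundary is obtained from the equator by a displacement of $C^2$ norm $O(\beta_0)$. This displacement extends to $\mathbb R^{d+1}$ with the same bound. By (5), we may fix $\beta_0>0$ so that every $\partial S_\omega$ has reach at least $(1+\tau)/2$.

**Lemma 14** *Fix $\sigma$ and $A\ge1$. There is $C_A$ such that the following holds for all large $D$ and all integers $\omega\in[C_AD,D^2]$. Let $G$ be entire on $\mathbb C^{d+1}$ and real on $\mathbb R^{d+1}$, with*
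$$|G(z)|\le D^{AD}e^{|\operatorname{Im}z|^2/\sigma^2}\max_{\mathbb S^d}|G|.$$
*Then $G$ has risk at least $c\omega^{-2}$ for the cut $S_\omega$ under the uniform measure.*

**Proof:** We may assume that $\max_{\mathbb S^d}|G|=1$. Let $x(t)=x^0+x^1\cos t+x^2\sin t$ be a circle in $\mathbb S^d$ with $|G(x(0))|\ge D^{-A'D}$, where $A'\ge0$ is a constant. The function $G(x(t))G(x(-t))$ is entire, even and $2\pi$-periodic. It therefore equals $Q(\sin^2(t/2))$ for an entire function $Q$.

If $|\sin^2(t/2)|\le\sqrt D$, then $|\operatorname{Im}x(\pm t)|\le5\sqrt D$. So $|Q/Q(0)|\le D^{CD}$ on the disc of radius $\sqrt D$. Apply Lemma 11 with $T=\sqrt D$ and $\epsilon=D^{-10}$, noting that $Z\le CD$. With constants depending on $A$ and $A'$, we obtain two conclusions.

1. $G$ has at most $CD$ zeros on the circle.
2. $|G(x(t))|\ge D^{-CD}$ outside a set of angles of measure $C\sqrt\epsilon=CD^{-5}$. Here we also use $|G(x(-t))|\le1$.

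Use the second conclusion, with $A'=0$, on the great circles through a maximum point of $|G|$. Integration in polar coordinates gives a constant $A''$ such that $|G|\ge D^{-A''D}$ outside a subset of $\mathbb S^d$ of measure $CD^{-5}$.

The band $\{|s|\le\beta/2,\ |u_1+iu_2|\ge1/2\}$ has measure at least $c\omega^{-2}\ge cD^{-4}$. It is a union of circles along which only $\theta$ varies. At least half of these circles, by measure, contain a point where $|G|\ge D^{-A''D}$. If $C_A$ is large, the first conclusion bounds the number of zeros on each of them by $\omega/2$. Lemma 12 completes the proof. ■

**Proof of Theorem 7:** Let $k=\lceil n^{1/(d+2)}\rceil$, and use the cut $S_\omega$ with $\omega=\lceil C_1k\rceil$. Let $W$ be the set where the label differs from the sign of the last coordinate $x_{d+1}$. Let $V$ be the space of polynomials of degree at most $k$ in the first $d$ coordinates. For $C_1$ large,
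$$\mathcal P(W)\le C\omega^{-2}\le\frac{\dim V}{6n}.$$

The vector $x'$ of the first $d$ coordinates has density $c(1-|x'|^2)^{-1/2}$, which lies in $L^{3/2}$. By (3) and Hölder's inequality,
$$\mathcal P\{|p|<\eta|p|_1\}\le C\eta^{1/3k}\qquad(p\in V).$$
So Lemma 10 applies with $U=\mathbb S^d$ and $\eta=n^{-10k}$. Also, with probability $1-O(n^{-2})$, the last coordinate of every sample has modulus at least $n^{-3}$.

On these events, the polynomial $n^3\eta^{-2}x_{d+1}(2p^2-\eta^2)$ has all margins at least $1$. By (2), there is a separator $g\in H_\sigma$ with $3\|g\|\le k^{Ak}$, where $A$ does not depend on $C_1$. Take $C_1\ge C_A$, and apply Lemmas 9 and 14 with $D=k$. ■

### 3.6 Proof of Theorem 6

*The manifold.* Let $\Delta=n^{-2}$, and choose a maximal $\Delta/4$-separated set $\{p_j\}$ in $\mathbb S^d$. It has at most $Cn^{2d}$ points. Let $\chi_0\ge0$ be smooth, equal to $1$ for $|x|\le1/4$ and to $0$ for $|x|\ge1/2$. Let $w(x)$ be the vector $\big(\chi_0((x-p_j)/\Delta)\big)_j$ divided by its length.

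Then $w(x)\perp w(x')$ whenever $|x-x'|\ge\Delta$. Only boundedly many entries are nonzero at each point, so the first two derivatives of $w$ have norm at most $C\Delta^{-2}$. Put
$$\Psi(x)=(x,\Delta^3w(x)),\qquad\mathcal M=\Psi(\mathbb S^d).$$

The shear $(x,z)\mapsto\big(x,\,z+\Delta^3\chi_1(|x|)w(x/|x|)\big)$ extends $\Psi$ and is within $O(\Delta)$ of the identity in $C^2$. By (5), $\mathcal M$ has the stated geometry and $\Psi(S_\omega)\in\mathcal C_\tau$. The pull-back of $\mathcal P$ to the sphere has density between $1/2$ and $2$.

Take $D=\lceil\ln n/\ln\ln n\rceil$ and $\omega=\lceil C_{16}D\rceil$, where $C_{16}$ comes from Lemma 14. Label the data by $\Psi(S_\omega)$, and write the samples as $\Psi(x_i)$.

Let $g_0$ be a sufficiently large constant multiple of $x_{d+1}K_\sigma(x,0)$, regarded as a function on $\mathbb R^{d+1}$. By a union bound and Hoeffding's inequality, with probability at least $1-1/n$ the $x_i$ are $\Delta$-separated and
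$$\frac1n\sum_iy_ig_0(x_i)\ge1.\tag{7}$$

*Splitting the machine.* Put $a=e^{-\Delta^6/\sigma^2}$. The Gram matrix of the samples has entries $aK_\sigma(x_i,x_j)+(1-a)\delta_{ij}$.

Let $F=f+b$ be a kernel machine. Orthogonal projection onto the span of the $K_\sigma(\Psi(x_i),\cdot)$ preserves the margins, so minimality gives $f=\sum_i\alpha_iK_\sigma(\Psi(x_i),\cdot)$. Define
$$g=a\sum_i\alpha_iK_\sigma(x_i,\cdot),\qquad G=g+b,\qquad\xi=(1-a)\alpha.$$
Then $F(\Psi(x))=G(x)$ whenever $x$ is at distance at least $\Delta$ from all the $x_i$. Moreover,
$$F(\Psi(x_i))=G(x_i)+\xi_i,\qquad\|f\|^2=\frac{\|g\|^2}a+\frac{|\xi|^2}{1-a}.\tag{8}$$

Conversely, for any $g'\in H_\sigma$ and $\xi'\in\mathbb R^n$, there is $f'$ with
$$f'(\Psi(x_i))=g'(x_i)+\xi'_i,\qquad\|f'\|^2\le\frac{\|g'\|^2}a+\frac{|\xi'|^2}{1-a}.$$
Indeed, the vectors $(\sqrt aK_\sigma(x_i,\cdot),\sqrt{1-a}\,e_i)$ have the same Gram matrix as the samples, and we may project $(g'/\sqrt a,\xi'/\sqrt{1-a})$ onto their span.

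*Permuting the margins.* We must bound $\|g\|$ in terms of $t:=\max_{\mathbb S^d}|G|$, which could be much smaller than the margins of $F$.

Let $u_i=\max\big(y_iF(\Psi(x_i)),0\big)$. For a permutation $\pi$, take
$$g'=tg_0,\qquad\xi_i'=y_iu_{\pi(i)}-tg_0(x_i).$$
The resulting $f'$, with offset $0$, has margins $u_{\pi(i)}$. Its loss is at most that of $F$, and so $\|f\|\le\|f'\|$.

Averaging over $\pi$ and using (7) and (1), we get
$$\mathbb E_\pi|\xi'|^2\le\sum_i(u_i^2-2tu_i)+nt^2\|g_0\|^2\le|\xi|^2+nt^2\|g_0\|^2.$$
The last step holds term by term. It is trivial when $u_i=0$, and otherwise $\xi_i^2=(u_i-y_iG(x_i))^2\ge u_i^2-2tu_i$.

Comparing with (8) and cancelling $|\xi|^2/(1-a)$ gives
$$\frac{\|g\|^2}a\le t^2\|g_0\|^2\Big(\frac1a+\frac n{1-a}\Big)\le Ct^2n^{13}.$$
Since $|b|\le t+\|g\|$ and $D^D\ge\sqrt n$, inequality (1) shows that $G$ satisfies the hypothesis of Lemma 14 with $A=16$.

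The points within $\Delta$ of a sample have measure $O(n^{-3})$. Hence $R(F)\ge c\omega^{-2}-O(n^{-3})$, as required. ■

### 3.7 Proof of Theorem 8

The norm of $H_\sigma$ is invariant under rigid motions, so we may assume that $0\in\mathcal M$. In the next lemma, all constants have the dependence allowed in part (c).

**Lemma 15 (Approximation)** *For $S\in\mathcal C_\tau$ and large $k$, there is $g_k\in H_\sigma$ with $\|g_k\|\le k^{Ck}$ such that $(1-yg_k)_+$ is at most $C$ on $\mathcal M$ and vanishes outside a set of probability $Ck^{-2}$.*

**Proof:** *Projection.* Let $\kappa$ bound the reach of $\mathcal M$ from below, and put $r=\kappa/40$. Let $E$ be the span of a maximal $r$-separated subset of $\mathcal M$ and of the tangent spaces at its points. By the volume bounds, $\dim E\le C$.

We claim that $\operatorname{dist}(x-x',E)\le|x-x'|/2$ for $x,x'\in\mathcal M$. This is clear if $|x-x'|\ge4r$. Otherwise a geodesic of length at most $2|x-x'|$ joins the two points and stays within geodesic distance $10r$ of a net point. Its unit tangent is then within $10r/\kappa=1/4$ of $E$, and the claim follows by integration.

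The orthogonal projection $\Pi$ onto $E$ therefore shrinks distances on $\mathcal M$ by a factor of at most $2$. Put $\mathcal M'=\Pi\mathcal M$ and $S'=\Pi S$. By (4), $\mathcal M'$ and $\partial S'$ have reach at least $\kappa/4$ and $\tau/4$ respectively.

*A defining function.* Let $\nu$ be the inward unit normal of $\partial S'$ in $\mathcal M'$. Its derivative along $\partial S'$ is bounded by the two second fundamental forms, so $\nu$ is $C$-Lipschitz. By (4), $|\langle\nu(p),p'-p\rangle|\le C|p'-p|^2$ on $\partial S'$.

These are the hypotheses of Whitney's extension theorem [20]. It gives a function $\psi_0$ on $E$, of bounded $C^{1,1}$ norm, with $\psi_0=0$ and $\nabla\psi_0=\nu$ on $\partial S'$. If $\partial S'$ is empty, take $\psi_0=0$.

Suppose $x\in\mathcal M'$ has geodesic distance $t$ from $\partial S'$. A shortest geodesic leaves $\partial S'$ in the direction $y(x)\nu$. Thus $y\psi_0(x)\ge t-Ct^2\ge t/2$ for $t\le t_0$, where $t_0$ is a small constant.

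Points with $t\ge t_0$ are at Euclidean distance at least $t_0/2$ from all points of the opposite label. Mollifying indicators therefore gives $\psi_1$, of bounded $C^2$ norm, with $y\psi_1\ge0$ on $\mathcal M'$ and $y\psi_1=1$ where $t\ge t_0$. The function $\psi=\psi_0+(1+\sup|\psi_0|)\psi_1$ satisfies
$$y(x)\psi(\Pi x)\ge\min\big(\operatorname{dist}(x,\partial S)/4,\,1\big)\qquad(x\in\mathcal M).$$

*The approximant.* By Jackson's theorem, choose a polynomial $h$ on $E$, of degree at most $k$, within $Ck^{-2}$ of $\psi$ on a ball containing $\mathcal M'$. Put
$$g_k=k^2\,(h\circ\Pi)\,K_\sigma(\cdot,0).$$
By (2) and (3), in coordinates adapted to $E$, we have $\|g_k\|\le k^{Ck}$. Also $yg_k\ge-C$ on $\mathcal M$, and $yg_k\ge1$ at distance at least $Ck^{-2}$ from $\partial S$.

It remains to bound the measure of this neighborhood. A net of $\partial S$ at a fixed small scale has at most $C\operatorname{vol}\mathcal M$ points, so $\operatorname{vol}\partial S\le C\operatorname{vol}\mathcal M$. For small $t$, the boundary is then covered by $Ct^{1-d}\operatorname{vol}\mathcal M$ balls of radius $t$ centered on it. Its $t$-neighborhood thus has probability at most $C\rho_{max}t$. ■

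Let $k\le n^{1/4}$ be large. Take $\lambda=k^{-C_2k}$, with $C_2$ so large that $\lambda\|g_k\|^2\le k^{-2}$. By Chernoff's bound, with probability at least $1-n^{-2}$ the empirical hinge loss of $g_k$ is at most $Ck^{-2}$. The SVM then satisfies
$$\frac1n\sum_i(1-y_if(x_i))_+\le Ck^{-2},\qquad\|f\|\le k^{Ck}.\tag{9}$$

*Part (c).* Take $k=\lfloor c\ln n/\ln\ln n\rfloor$, with $c$ so small that $k^{Ck}\le n^{1/4}$. Apply Theorem 4(ii).

*Parts (a) and (b).* Put $d'=m$ in case (a) and $d'=d$ in case (b). Cover $\mathcal M$ by finitely many sets $\Phi_i([-1,1]^{d'})$, where each $\Phi_i$ is injective on the cube and extends to a bounded holomorphic map on the polydisc of radius $2$. Translations serve in case (a), and rescaled analytic charts serve in case (b). Fix a measurable partition of $\mathcal M$ subordinate to this cover.

By (1) and Cauchy's estimates, truncating the Taylor series of $f\circ\Phi_i$ at degree $D$ in each variable causes an error of at most $C\|f\|2^{-D}$ on the cube. By (9), $f$ is therefore within $1/4$ on $\mathcal M$ of a member $\tilde f$ of a fixed linear space of dimension $N\le C(k\ln k)^{d'}$.

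The sets $\{y\tilde f\le1/4\}$ form a class of VC dimension at most $N+1$, and
$$\{yf\le0\}\subseteq\{y\tilde f\le1/4\}\subseteq\{yf\le1/2\}.$$
Theorem 4(i) and (9) give
$$R(f)\le Ck^{-2}+C(k\ln k)^{d'}\,\frac{\ln n}{n}.$$
Taking $k=\lfloor n^{1/(d'+2)}/\ln n\rfloor$ completes the proof. ■
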